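# Convergent expansions in high-order correlations of Gaussian random fields, with application to lognormal diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract** The perturbation approach to elliptic equations with a lognormal coefficient $e^{\sigma f}$ expresses the statistics of the solution as a series in the correlation functions of the Gaussian field $f$. This series can diverge for every $\sigma>0$. We prove that it nevertheless determines the statistics exactly, for every $\sigma$. We assume that $f$ has pointwise variance at most one and has an expansion in independent Gaussian variables whose coefficient functions have a bounded sum of absolute values, as all Matérn fields do. Multiplying the terms of order at most $2K$ by explicit scalar weights then gives an error $O(e^{-c\log^2K})$. The constants depend on $\sigma$, but not on the number of random variables or on the correlation length. If the sum of absolute values converges uniformly, the series is Borel summable for all $\sigma$, and every $c<1/(2\sigma^2)$ is attained with a field-dependent prefactor. No field-independent weights give a larger constant than $1/(2\sigma^2)$. For a class of stationary fields that includes the Matérn family, we deduce that the effective conductivity is analytic in $\sigma^2>0$ and is determined by its weak-disorder expansion.

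**Keywords:** Gaussian random fields, $d$-point correlations, moment equations, lognormal diffusion, Borel summability, effective conductivity.

## 1 Introduction

We study what the correlation functions $\mu_f^{2k}=\mathbb E[f^{\otimes 2k}]$ of a centered Gaussian random field $f$ reveal about nonlinear functions of $f$. Kressner, Kumar, Nobile and Tobler [14] showed that these tensors can be handled in the Tensor Train format up to order 20. They applied them to equations with random forcing, and pointed out that random coefficients can be treated by a perturbation approach if the noise is small. Our aim is to remove the restriction to small noise.

The model problem is Darcy flow with permeability $e^{\sigma f}$. A Taylor expansion of the solution $u$ gives the formal series

$$\mathbb E[u^{\otimes d}]\sim\sum_{k\ge0}a_k\sigma^{2k},$$

where $a_k$ is a linear image of $\mu_f^{2k}$. For the mean, the $a_k$ have been computed from recursive moment equations, using Tensor Train [6] or sparse [5] approximations. However, Bonizzoni and Nobile [4] showed that the series may diverge for every $\sigma>0$. Beyond an optimal order, further correlations then make the approximation worse. A similar expansion is used in hydrology for the effective conductivity, where it has been resummed by heuristic methods [13].

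We show that correlations of all orders are useful at every noise level. Suppose that $f=\sum_jY_j\psi_j$ has pointwise variance at most one and that $\sum_j|\psi_j|\le\beta$. We construct scalar weights, depending on $f$ only through $\beta$, such that

$$\Big\|\mathbb E[u^{\otimes d}]-\sum_{k=0}^K\omega_{K,k}\,a_k\Big\|\le Ce^{-c\log^2K}.$$

Thus the output of the moment equations only needs to be post-processed. We prove four results.

* The constants can be chosen to depend on $f$ only through $\beta$. For Matérn fields they are therefore independent of the correlation length (Theorem 5.1).
* If $\sum_j|\psi_j|$ converges uniformly, the series is Borel summable for every $\sigma$. A second family of weights then attains any $c<1/(2\sigma^2)$, with $C$ depending also on the tails of this sum (Theorem 5.3).
* The constant $1/(2\sigma^2)$ is optimal among weights that do not depend on the field (Theorem 5.4).
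* For stationary fields satisfying the spectral condition (2), the effective conductivity is analytic in $\sigma^2>0$. It is recovered from its perturbation series for every $\sigma$ (Theorem 6.1).

For one random variable, Borel summability is a statement about the heat equation, proved by Lutz, Miyake and Schäfke [17]. See [3] for a fixed finite number of variables. The difficulty here is that a Gaussian density with non-real variance has total variation larger than one, so direct estimates grow exponentially with the number of variables. We avoid this by replacing the density with a probability measure on two lines in the complex plane. Such positive representations come from work on the sign problem in lattice field theory [18, 19]. We need one that is confined to a fixed strip, uniformly over a half-strip of variances. Holomorphy of the solution map in a strip is well known [11], and conformal mapping of the Borel plane is a classical technique [15]. Pointwise summability conditions on the $\psi_j$ go back to [1].

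For homogenized coefficients, analyticity under Bernoulli perturbations and Gevrey regularity in the intensity of a Poisson process were proved in [9, 10], for uniformly elliptic media. Quantitative homogenization of lognormal media is developed in [7]. We are not aware of earlier results on analyticity in the variance, or on summability of the perturbation series, for lognormal media outside the explicitly solvable cases.

Section 2 describes the setting. Section 3 proves the dimension-independent estimate, and Section 4 constructs the weights. Sections 5 and 6 treat bounded domains and the effective conductivity, respectively.

## 2 Series representations of the random field and of the solution

Let $D\subset\mathbb R^n$ be open and bounded. Throughout, $Y,Y_1,Y_2,\dots$ are independent standard Gaussian variables, and $\gamma_{2k}=\mathbb E[Y^{2k}]=(2k)!/(2^kk!)$. We consider

$$f=\sum_{j\ge1}Y_j\psi_j,\tag{1}$$

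with real $\psi_j\in L^\infty(D)$, and always assume that the series converges almost surely in $L^\infty(D)$. The $\psi_j$ need not be orthogonal. We use two hypotheses.

**(A1)** $\sum_j\psi_j^2\le1$ and $\sum_j|\psi_j|\le\beta$ almost everywhere, for some $\beta\geq1$.

**(A2)** $\eta_J:=\big\|\sum_{j>J}|\psi_j|\big\|_\infty\to0$ as $J\to\infty$.

Let $f_N$ be the $N$-th partial sum of (1). By Fernique's theorem and martingale convergence, $\sup_N\mathbb E[e^{c\|f_N\|_\infty}]<\infty$ for every $c$, and $f_N\to f$ in $L^q(\Omega;L^\infty(D))$ for every finite $q$.

### 2.1 Stationary fields and the Matérn family

**Lemma 2.1.** *Let $f$ be a centered stationary Gaussian field on $\mathbb R^n$ with unit variance and covariance $(2\pi)^{-n}\int e^{i(x-x')\cdot\xi}S(\xi)\,d\xi$. Suppose that $\sqrt S$ is smooth away from the origin and that, for some $\delta>0$,*

$$|\partial^\alpha\sqrt S(\xi)|\le C|\xi|^{-n/2-|\alpha|}\min(|\xi|,|\xi|^{-1})^\delta,\qquad|\alpha|\le n+1.\tag{2}$$

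*Then $f$ has the law of a series (1) that satisfies (A1) on $\mathbb R^n$. On every bounded set, this series satisfies (A2) and almost surely converges uniformly.*

*Proof.* Choose a real, even, smooth $\chi$ supported in $\{1/2\le|\xi|\le2\}$ with $\sum_{\ell\in\mathbb Z}\chi(2^{-\ell}\xi)^2=1$ for $\xi\neq0$. Define

$$\widehat k_\ell(\xi)=2^{\ell n/2}\chi(\xi)\sqrt{S(2^\ell\xi)},\qquad\psi_{\ell,\mathbf j}(x)=k_\ell(2^\ell x-\mathbf j),\quad\mathbf j\in\mathbb Z^n.$$

By (2) and integration by parts, $|k_\ell(x)|\le C2^{-\delta|\ell|}(1+|x|)^{-n-1}$. Hence $\sum|\psi_{\ell,\mathbf j}|$ is bounded on $\mathbb R^n$.

A product of two translates of $k_\ell$ has its Fourier transform supported in $|\xi|\le4<2\pi$. Poisson summation therefore gives

$$\sum_{\mathbf j}\psi_{\ell,\mathbf j}(x)\psi_{\ell,\mathbf j}(x')=(2\pi)^{-n}\int e^{i(x-x')\cdot\xi}\chi(2^{-\ell}\xi)^2S(\xi)\,d\xi.$$

Summing over $\ell$ reproduces the covariance and completes the proof of (A1).

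Put $w_{\ell,\mathbf j}=1+|\ell|+|\mathbf j|$ and $\varepsilon=\min(\delta,1)/2$. For $x$ in a bounded set, $w_{\ell,\mathbf j}\le C2^{|\ell|}(1+|2^\ell x-\mathbf j|)$, so $\sum w_{\ell,\mathbf j}^\varepsilon|\psi_{\ell,\mathbf j}(x)|$ is bounded there. This gives (A2). It also gives uniform convergence, because almost surely $|Y_{\ell,\mathbf j}|=O(w_{\ell,\mathbf j}^{\varepsilon/2})$. □

The Matérn field with smoothness $\kappa>0$ and correlation length $l_c=1$ has $S(\xi)=c(1+|\xi|^2)^{-\kappa-n/2}$. It satisfies (2) with $\delta=\min(\kappa,n/2)$. Other correlation lengths are obtained from $\psi_j(x/l_c)$, so **$\beta$ depends neither on $l_c$ nor on $D$**. Related expansions on bounded domains are constructed in [2].

### 2.2 The perturbation series

Fix $p,h\in L^2(D;\mathbb R^n)$, which encode boundary data and forcing. For $y\in L^\infty(D)$, let $u(y)\in H^1_0(D)$ solve

$$\int_De^y(\nabla u+p)\cdot\nabla v=\int_Dh\cdot\nabla v\qquad\text{for all }v\in H_0^1(D).\tag{3}$$

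Fix $d\ge1$, and set $m=d+n$ and $U(y)=u(y)^{\otimes d}\in L^2(D^d)$.

**Lemma 2.2.** *The map $U$ is holomorphic on $\{y\in L^\infty(D;\mathbb C):\|\operatorname{Im}y\|_\infty<\pi/2\}$. Let $\nu$ be the probability measure proportional to $(1+|p|^2+|h|^2)\,dx$. If $\|\operatorname{Im}y\|_\infty\le\alpha<\pi/2$, then*

$$\|U(y)\|_{L^2(D^d)}\le C\int_De^{m|\operatorname{Re}y|}\,d\nu,\qquad C=C(\alpha,d,D,p,h).\tag{4}$$

*Proof.* The operator in (3) depends holomorphically on $y$ and is invertible by the Lax–Milgram lemma. Testing with $\bar u$ gives

$$\cos\alpha\,\|e^{\operatorname{Re}y/2}\nabla u\|_{L^2}\le\|e^{|\operatorname{Re}y|/2}(|p|+|h|)\|_{L^2}.\tag{5}$$

Let $I\ge1$ be the integral in (4). The embedding $W_0^{1,2n/(n+1)}(D)\subset L^2(D)$, Hölder's inequality, (5) and Jensen's inequality yield

$$\|u\|_{L^2}\le C\|e^{\operatorname{Re}y/2}\nabla u\|_{L^2}\|e^{-\operatorname{Re}y/2}\|_{L^{2n}}\le CI^{1/(2m)}I^{1/(2m)}.$$

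Hence $\|U(y)\|=\|u\|_{L^2}^d\le CI^{d/m}\le CI$. □

The quantity of interest is the uncentered $d$-point correlation of the solution, as a function of $t=\sigma^2$. This function and the coefficients of its perturbation series are

$$G(t)=\mathbb E[U(\sqrt t f)],\qquad a_k=\frac{\mathbb E\big[U^{(2k)}(0)[f,\dots,f]\big]}{(2k)!}=\frac{U^{(2k)}(0)[\mu_f^{2k}]}{(2k)!}.\tag{6}$$

The terms of odd order have mean zero. By (4) and the convergence properties of $f_N$, both $G(t)$ and $a_k$ are the limits of the corresponding quantities for $f_N$.

## 3 Gaussian averages with complex variance

For $\operatorname{Re}t>0$ let $\varphi_t(x)=(2\pi t)^{-1/2}e^{-x^2/(2t)}$, and define the half-strip

$$\mathcal S=\{t\in\mathbb C:\operatorname{Re}t>0,\ |\operatorname{Im}t|<1/10\}.$$

In this section and the next, functions may take values in any complex Hilbert space.

### 3.1 A positive representation

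**Lemma 3.1.** *For every $t\in\mathcal S$ there is a complex random variable $Z$ with*

$$|\operatorname{Im}Z|=\pi/2,\qquad\mathbb E[e^{|\operatorname{Re}Z|/2}]\le12\,e^{\operatorname{Re}t/8},$$

*such that $\int_{\mathbb R}F\varphi_t\,dx=\mathbb E[F(Z)]$ for every $F$ that is holomorphic and $O(e^{|\operatorname{Re}z|/2})$ on $|\operatorname{Im}z|<2$.*

*Proof.* The map $w=\tanh(z/2)$ sends the strip $|\operatorname{Im}z|<\pi/2$ conformally onto the unit disc. Assume first that $|t|\le1/10$, and set $q_k=\int_{\mathbb R}w^k\varphi_t\,dx$. Then $q_0=1$, and $q_k=0$ for odd $k$.

*Step 1: $\sum_{k\ge1}|q_k|<1/2$.* Let $\alpha=\arg t$ and $\vartheta=\tan(\alpha/2)\in(-1,1)$. As for the imaginary Gaussian integrals in [16], we deform the real line into a bent contour,

$$\Gamma:\quad z=x+i\vartheta\operatorname{sign}(x)\min(|x|,1),\qquad x\in\mathbb R.$$

For $|x|\le1$ we have $|t|\operatorname{Re}(z^2/t)=(1+\vartheta^2)x^2$. For $|x|\ge1$,

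$$|t|\operatorname{Re}(z^2/t)=(x^2-\vartheta^2)\cos\alpha+2|x|\vartheta\sin\alpha\ge|x|\big[(1-\vartheta^2)\cos\alpha+2\vartheta\sin\alpha\big]=(1+\vartheta^2)|x|.$$

On $\Gamma$ we also have $|dz|\le\sqrt2\,dx$ and

$$\frac{|w|^2}{1-|w|^2}=\frac{\cosh x-\cos(\operatorname{Im}z)}{2\cos(\operatorname{Im}z)}\le x^2e^{|x|}.$$

Summing the geometric series over even $k$ gives

$$\sum_{k\ge1}|q_k|\le\frac1{\sqrt{\pi|t|}}\int_{\mathbb R}x^2e^{|x|}e^{-\min(x^2,|x|)/(2|t|)}\,dx.$$

The range $|x|\le1$ contributes at most $\sqrt2\,e|t|<0.39$. Since $x^2\le e^{|x|}$, the range $|x|\ge1$ contributes at most

$$\frac{2}{\sqrt{\pi|t|}}\,\frac{e^{2-1/(2|t|)}}{1/(2|t|)-2}\le\frac23\sqrt{\frac{10}\pi}\,e^{-3}<0.06.$$

*Step 2: construction of $Z$.* Let $W$ be uniform on the unit circle, and let $Z_0=2\operatorname{artanh}W$. Then $|\operatorname{Im}Z_0|=\pi/2$, and $\operatorname{Re}Z_0$ has density $1/(\pi\cosh x)$. In particular, $\mathbb E[e^{|\operatorname{Re}Z_0|/2}]\le2\sqrt2$.

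The function $F(2\operatorname{artanh}w)=\sum_kF_kw^k$ is $O(|1-w^2|^{-1/2})$, so it belongs to the Hardy space $H^1$ of the disc. Therefore

$$\mathbb E[F(Z_0)\overline W^k]=F_k\quad(k\ge0),\qquad\mathbb E[F(Z_0)W^k]=0\quad(k\ge1).$$

The $F_k$ are bounded, so the estimates of Step 1 allow termwise integration along $\Gamma$. We obtain

$$\int_{\mathbb R}F\varphi_t\,dx=\sum_{k\ge0}q_kF_k=\mathbb E\Big[F(Z_0)\Big(1+2\operatorname{Re}\sum_{k\ge1}q_k\overline W^k\Big)\Big].$$

The factor in parentheses has mean one and lies in $[0,2]$. We let $Z$ have this density with respect to the law of $Z_0$. Then $\mathbb E[e^{|\operatorname{Re}Z|/2}]\le4\sqrt2$.

*Step 3: general $t\in\mathcal S$.* Write $t=t_0+s$ with $s\ge0$, $\operatorname{Re}t_0>0$ and $|t_0|\le1/10$. Since $\varphi_t=\varphi_{t_0}*\varphi_s$, it suffices to add an independent variable $\sqrt s\,Y$ to the variable constructed for $t_0$. The moment bound follows from $\mathbb E[e^{\sqrt s|Y|/2}]\le2e^{s/8}$ and $8\sqrt2<12$. □

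### 3.2 Dimension-independent derivative bounds

We call $F$ *$M$-admissible* if it is holomorphic on $\{z\in\mathbb C^N:|\operatorname{Im}z_j|<\pi\text{ for all }j\}$ and satisfies

$$\|F(z)\|\le M\sum_{j=1}^Nc_je^{|\operatorname{Re}z_j|/2}$$

for some $c_j\ge0$ with $\sum_jc_j=1$. For a holomorphic $F$, a sufficient condition is

$$\|F(z)\|\le M\int\exp\Big(\tfrac12\sum_jc_j(x)|\operatorname{Re}z_j|\Big)\,d\nu(x),\qquad c_j(x)\ge0,\quad\sum_jc_j(x)\le1,\tag{7}$$

where $\nu$ is a probability measure. Indeed, we may increase the $c_j(x)$ until they sum to one and then use the convexity of the exponential.

Define

$$G_F(t)=\int_{\mathbb R^N}F(x)\prod_{j=1}^N\varphi_t(x_j)\,dx.$$

This function is holomorphic for $\operatorname{Re}t>0$, and equals $\mathbb E[F(\sqrt t\,Y_1,\dots,\sqrt t\,Y_N)]$ for $t>0$. The following theorem is the basis of all our results. We use the convention $0^0=1$.

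**Theorem 3.2.** *For every $N$ and every $M$-admissible $F$,*

$$\|G_F^{(k)}(t)\|\le20\,M\,k^{2k}e^{\operatorname{Re}t/8},\qquad t\in\mathcal S,\ k\ge0.\tag{8}$$

*Proof.* Let $\mathbf e^1,\dots,\mathbf e^k$ be independent and uniform on $\{-1,1\}^N$, and let $\Delta=\sum_j\partial_{z_j}^2$. Then

$$\Delta^kF(z)=\mathbb E\Big[\partial_{\zeta_1}^2\cdots\partial_{\zeta_k}^2F\Big(z+\sum_l\zeta_l\mathbf e^l\Big)\Big|_{\zeta=0}\Big].$$

On the polydisc $|\zeta_l|\le1/k$, each coordinate of $z$ moves by at most one. If $|\operatorname{Im}z_j|<2$ for all $j$, Cauchy's estimate gives

$$\|\Delta^kF(z)\|\le2^kk^{2k}e^{1/2}M\sum_jc_je^{|\operatorname{Re}z_j|/2}.$$

By the heat equation, $G_F^{(k)}=2^{-k}G_{\Delta^kF}$. We apply Lemma 3.1 in one variable after another; all integrals converge absolutely. This gives

$$G_F^{(k)}(t)=2^{-k}\,\mathbb E[\Delta^kF(Z_1,\dots,Z_N)],$$

with independent copies $Z_j$ of $Z$. Since $\sum_jc_j=1$ and $12e^{1/2}<20$, the bound (8) follows. □

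Letting $t\downarrow0$ in $G_F^{(k)}=2^{-k}G_{\Delta^kF}$ also shows that

$$\frac{G_F^{(k)}(0+)}{k!}=\frac{\Delta^kF(0)}{2^kk!}=\frac{\mathbb E\big[F^{(2k)}(0)[\mathbf Y,\dots,\mathbf Y]\big]}{(2k)!},\qquad\mathbf Y=(Y_1,\dots,Y_N).\tag{9}$$

**Remark 3.3** (Limits). Suppose that a sequence of holomorphic functions satisfies (8) with a common $M$ and converges for every $t>0$. By Vitali's theorem, it converges with all derivatives on $\mathcal S$, and the limit satisfies (8). The derivatives at $0+$ converge as well, because (8) makes the $k$-th derivatives uniformly Lipschitz on $(0,1)$.

**Remark 3.4** (Shape of the domain). The function $F(z)=(2+N^{-1}\sum_je^{z_j/2})^{-1}$ is $1$-admissible. For $t>0$, $G_F(t)$ tends to $(2+e^{t/8})^{-1}$ as $N\to\infty$. The limit has a pole at $8\log2+8\pi i$. Hence $\mathcal S$ cannot be replaced by the right half-plane in Theorem 3.2.

## 4 Summation of the perturbation series

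Let $\mathbb D_T=\{t:\operatorname{Re}(1/t)>1/T\}$, the open disc with diameter $(0,T)$. We say that $\sum a_kt^k$ is *Borel summable to $G$ on $(0,T)$* if $\mathcal B(v)=\sum a_kv^k/k!$ converges near $0$, continues analytically along $[0,\infty)$, and satisfies

$$G(t)=\frac1t\int_0^\infty e^{-v/t}\mathcal B(v)\,dv,\qquad0<t<T.$$

The Nevanlinna–Sokal theorem [20] states that this holds if $G$ is holomorphic on $\mathbb D_T$ and

$$\Big\|G(t)-\sum_{k<K}a_kt^k\Big\|\le C^{K+1}K!\,|t|^K\qquad\text{for all }K\ge0,\ t\in\mathbb D_T.$$

Its proof applies unchanged to Hilbert space valued functions. By Taylor's formula, it is enough to have $\|G^{(k)}\|\le C^{k+1}(2k)!$ on $\mathbb D_T$, with $a_k=G^{(k)}(0+)/k!$. We will repeatedly use $k^{2k}\le2^k(2k)!$, which follows from $(2k)!\ge(2k/e)^{2k}$.

Borel summation uses all the coefficients. We now construct approximations that use only $a_0,\dots,a_K$.

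### 4.1 Explicit weights

For $0<r\le1$, write $(2r\operatorname{artanh}w)^{2k}=\sum_{l\ge k}c_{k,l}w^{2l}$ and define

$$\omega^r_{K,k}(t)=\frac1{\gamma_{2k}}\sum_{l=k}^Kc_{k,l}\,\mathbb E\Big[\tanh^{2l}\Big(\frac{\sqrt t\,Y}{2r}\Big)\Big],\qquad t>0.\tag{10}$$

These weights are nonnegative and increase to $t^k$ as $K\to\infty$. They therefore damp the terms of the series.

**Lemma 4.1.** *Let $B$ be even and holomorphic on $|\operatorname{Im}\tau|<\pi r/2$, with Taylor series $\sum_ka_k\tau^{2k}/\gamma_{2k}$. Suppose that $\|B(\tau)\|\le M_\varepsilon e^{\varepsilon(\operatorname{Re}\tau)^2}$ for every $\varepsilon>0$. Then, for $t>0$, $0<c<r^2/2$ and $K\ge1$,*

$$\Big\|\mathbb E[B(\sqrt t\,Y)]-\sum_{k=0}^K\omega_{K,k}^r(t)a_k\Big\|\le Ce^{-c\log^2K/t},$$

*where $C$ depends only on $r,t,c$ and the constants $M_\varepsilon$.*

*Proof.* Expand $B(2r\operatorname{artanh}w)=\sum_lb_lw^{2l}$ in the unit disc, and let $E_l$ be the expectation in (10). By construction, the weighted sum equals $\sum_{l\le K}b_lE_l$.

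On the circle $|w|=1-1/(2l)$ we have $|\operatorname{Re}(2r\operatorname{artanh}w)|\le\log(4l)$. Cauchy's estimate gives $\|b_l\|\le4M_\varepsilon e^{\varepsilon\log^2(4l)}$.

For $x\ge0$ we have $\tanh(x/2)\le\exp(-e^{-x})$. Splitting the expectation at $\sqrt t\,|Y|=r(1-\delta)\log l$, with $0<\delta<1$, yields

$$E_l\le e^{-2l^\delta}+2\exp\Big(-\frac{r^2(1-\delta)^2\log^2l}{2t}\Big).$$

For small $\varepsilon$ and $\delta$, it follows that $\|b_l\|E_l\le Cl^{-2}e^{-c\log^2l/t}$. Hence $\mathbb E[B(\sqrt t\,Y)]=\sum_lb_lE_l$, and summing over $l>K$ proves the claim. □

### 4.2 Recovery from derivative bounds

Two further lemmas produce such a function $B$ from bounds on derivatives.

**Lemma 4.2.** *Let $H$ be holomorphic on $\operatorname{Re}s>0$, with*

$$\|H^{(k)}(s)\|\le M\,(2k)!\,(2R^2)^{-k}|1+s|^{-3/2},\qquad k\ge0.\tag{11}$$

*For every $0<\rho<R$ there is an even holomorphic function $B$ on $|\operatorname{Im}\tau|<\rho$, bounded by $C(R,\rho)M$, such that $H(s)=\mathbb E[B(\sqrt s\,Y)]$ for $s>0$.*

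*Proof.* Let $g(\lambda)=(2\pi i)^{-1}\int_{\operatorname{Re}s=a}e^{\lambda s}H(s)\,ds$. By Cauchy's theorem, this does not depend on $a>0$. Letting $a\to\infty$ shows that $g(\lambda)=0$ for $\lambda<0$.

For $\lambda>0$, we integrate by parts $k$ times and let $a\to0$. This gives

$$\|g(\lambda)\|\,\frac{(R\sqrt{2\lambda})^{2k}}{(2k)!}\le CM.$$

Fix $\rho<R'<R$. Multiplying by $(R'/R)^{2k}$ and summing over $k$ gives $\|g(\lambda)\|\cosh(R'\sqrt{2\lambda})\le CM$. Hence

$$B(\tau)=\int_0^\infty\cos(\tau\sqrt{2\lambda})\,g(\lambda)\,d\lambda$$

is holomorphic and bounded as claimed. Finally, $\mathbb E[\cos(\sqrt{2\lambda s}\,Y)]=e^{-\lambda s}$, and $H(s)=\int_0^\infty e^{-\lambda s}g(\lambda)\,d\lambda$ by Fourier inversion. □

We note a consequence of Taylor's formula. Suppose that $B$ is even and analytic, that $\|B(\tau)\|\le Ce^{C\tau^2}$ on $\mathbb R$, and that $\mathbb E[B(\sqrt t\,Y)]\sim\sum a_kt^k$ as $t\downarrow0$. Then the Taylor series of $B$ is $\sum a_k\tau^{2k}/\gamma_{2k}$.

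**Lemma 4.3.** *Let $\Phi,\chi$ be scalar functions, holomorphic near the disc $|\zeta-s|\le\varrho$, with $|\Phi'|\le\Lambda$ and $|\chi|\le M'$ on this disc. Let $G$ be holomorphic near $\Phi(s)$, with $\|G^{(j)}(\Phi(s))\|\le M(2j)!A^j$ for all $j$. Then*

$$\|(\chi\cdot G\circ\Phi)^{(k)}(s)\|\le CMM'(k+1)(2k)!\,(A\Lambda)^k,$$

*where $C$ depends only on $A\Lambda\varrho>0$.*

*Proof.* The derivative is unchanged if we replace $G$ by its Taylor polynomial of degree $k$ at $\Phi(s)$. Cauchy's estimate then bounds it by

$$k!\,\varrho^{-k}MM'\sum_{j\le k}v_j,\qquad v_j=\frac{(2j)!}{j!}(A\Lambda\varrho)^j.$$

Since $v_{j+1}/v_j\to\infty$, we have $v_j\le Cv_k$ for all $j\le k$. □

We can now define weights for every function that satisfies (8). Expand

$$(1+s)^{-2}\Big(\frac{\log(1+s)}{32}\Big)^k=\sum_{l\ge k}e_{k,l}s^l$$

near $s=0$, and set

$$\widetilde\omega_{K,k}(t)=e^{64t}\sum_{l=k}^Ke_{k,l}\,\omega^1_{K,l}(e^{32t}-1).\tag{12}$$

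**Theorem 4.4.** *Let $G$ be holomorphic on $\mathcal S$ and satisfy the bounds (8). Put $a_k=G^{(k)}(0+)/k!$. Then $\sum a_kt^k$ is Borel summable to $G$ on $(0,1/5)$. Moreover, for every $t>0$ and $K\ge1$,*

$$\Big\|G(t)-\sum_{k=0}^K\widetilde\omega_{K,k}(t)a_k\Big\|\le C(t)\,M\exp\Big(-\frac{\log^2K}{3(e^{32t}-1)}\Big).$$

*Proof.* The first claim follows from the Nevanlinna–Sokal theorem, since $\mathbb D_{1/5}\subset\mathcal S$.

The map $\Phi(s)=\log(1+s)/32$ sends the right half-plane into $\mathcal S$. Let $H(s)=(1+s)^{-2}G(\Phi(s))$. By (8),

$$\|G^{(j)}(\Phi(s))\|\le20M|1+s|^{1/256}\,2^j(2j)!.$$

On the disc $|\zeta-s|\le1/2$ we have $|\Phi'(\zeta)|\le1/16$ and $|1+\zeta|^{-2}\le4|1+s|^{-2}$. Lemma 4.3 gives

$$\|H^{(k)}(s)\|\le CM(k+1)(2k)!\,8^{-k}|1+s|^{-3/2}.$$

Thus (11) holds with $CM$ in place of $M$ and with $R=7/4>\pi/2$. By Lemma 4.2, $H(s)=\mathbb E[B(\sqrt s\,Y)]$, where $\|B\|\le CM$ on $|\operatorname{Im}\tau|<\pi/2$.

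The $l$-th Taylor coefficient of $H$ at $0+$ is $\sum_{k\le l}e_{k,l}a_k$. We apply Lemma 4.1 with $r=1$ and $c=1/3$ at $s=e^{32t}-1$, and multiply by $(1+s)^2=e^{64t}$. □

## 5 Application to elliptic PDEs with lognormal coefficient

In this section $G$ and $a_k$ are given by (6), and the norm is that of $L^2(D^d)$. We write $F_N(z)=U(\sum_{j\le N}z_j\psi_j)$ and $G_N=G_{F_N}$. A change of variables shows that $G_N(b^2t)=G_{F_N(b\,\cdot)}(t)$ for every $b>0$.

### 5.1 Convergence uniformly in the correlation length

**Theorem 5.1.** *Assume (A1), and let $b=1/(2m\beta)$. Then $G$ extends holomorphically to $b^2\mathcal S$, and $\sum a_kt^k$ is Borel summable to $G$ on $(0,b^2/5)$. For every $\sigma>0$ and $K\ge1$,*

$$\Big\|\mathbb E[u(\sigma f)^{\otimes d}]-\sum_{k=0}^Kb^{2k}\,\widetilde\omega_{K,k}(\sigma^2/b^2)\,a_k\Big\|\le Ce^{-c\log^2K},\qquad c=\frac1{3(e^{32\sigma^2/b^2}-1)}.$$

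*The constant $C$ depends only on $\sigma,\beta,d,D,p,h$.*

*Proof.* Suppose that $|\operatorname{Im}z_j|<\pi$ for all $j$, and let $y=b\sum_{j\le N}z_j\psi_j$. Then $\|\operatorname{Im}y\|_\infty\le\pi/4$ and

$$m|\operatorname{Re}y|\le\tfrac12\sum_j\frac{|\psi_j|}\beta\,|\operatorname{Re}z_j|.$$

By (4) and (7), $F_N(b\,\cdot)$ is $M$-admissible with $M=M(d,D,p,h)$. Theorem 3.2, identity (9) and Remark 3.3 show that $t\mapsto G(b^2t)$ satisfies (8) and has Taylor coefficients $b^{2k}a_k$. Theorem 4.4 completes the proof. □

### 5.2 The optimal rate

The exponent in Theorem 5.1 is very small. Under (A2) it can be replaced by a sharp one. In this subsection, constants may also depend on the sequence $(\eta_J)$.

**Lemma 5.2.** *Assume (A1) and (A2). Then $G$ extends holomorphically to $\operatorname{Re}t>0$. For every $T>0$ and $0<R<\pi/2$ there is a constant $C$ such that*

$$\|G^{(k)}(t)\|\le C(2k)!\,(2R^2)^{-k},\qquad t\in\mathbb D_T,\ k\ge0.\tag{13}$$

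*Proof.* By Vitali's theorem, it suffices to prove local bounds and (13) for $G_N$, uniformly in large $N$. For $N>J$, write $z=(z',z'')$ with $z'\in\mathbb C^J$.

*Step 1: local bounds.* Given $b>0$, choose $J$ with $b\eta_J\le1/(2m)$. For $x'\in\mathbb R^J$, (4) and (7) show that $z''\mapsto F_N(x',bz'')$ is admissible with constant $C\exp(m\sum_{j\le J}|x_j|)$. Theorem 3.2 gives

$$\|G_N(t)\|\le Ce^{\operatorname{Re}t/(8b^2)}\Big(\int_{\mathbb R}e^{m|x|}|\varphi_t(x)|\,dx\Big)^J,\qquad t\in b^2\mathcal S.$$

As $b$ is arbitrary, the $G_N$ are uniformly bounded on compact subsets of $\operatorname{Re}t>0$.

*Step 2: bounds near the origin.* Choose $R_1>R$ and $\delta>0$ with $R_1+2\delta<\pi/2$. Now fix $J\ge1$ and $b>0$ such that

$$\eta_J\le\frac{\delta}{2R_1},\qquad b\beta\le\min\Big(\frac\delta\pi,\frac1{2m}\Big).$$

Let $|\operatorname{Im}z_j|<\pi b$ for all $j$, and let $y=\sum_{j\le N}z_j\psi_j$. Then $\|\operatorname{Im}y\|_\infty\le\delta$.

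Split $\Delta=\Delta'+\Delta''$ according to $z=(z',z'')$. Let $\mathbf Y=(Y_1,\dots,Y_J)$, and let $\mathbf e^1,\dots,\mathbf e^l$ be independent uniform sign vectors in the variables $z''$. For $i+l=k$,

$$(\Delta')^i(\Delta'')^lF_N=\gamma_{2i}^{-1}\,\mathbb E\big[\partial_{\mathbf Y}^{2i}\partial_{\mathbf e^1}^2\cdots\partial_{\mathbf e^l}^2F_N\big].$$

We apply Cauchy's estimate with radius $R_1/|\mathbf Y|$ in the direction $\mathbf Y$ and radius $2R_1/l$ in each of the other directions. Since $\sum\psi_j^2\le1$, the function $y$ changes by at most $R_1+\delta$ in the maximum norm, so (4) applies with $\alpha=R_1+2\delta$. We also have $l^{2l}\le2^l(2l)!$ and

$$\frac{\mathbb E|\mathbf Y|^{2i}}{\gamma_{2i}}=\prod_{a=0}^{i-1}\frac{J+2a}{1+2a}\le C_J(1+i)^{J/2}.$$

It follows that

$$\|(\Delta')^i(\Delta'')^lF_N(z)\|\le C(1+k)^{J/2}(2i)!\,(2l)!\,R_1^{-2k}\int_De^{m|\operatorname{Re}y|}\,d\nu.$$

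Now $\binom ki(2i)!(2l)!\le(2k)!$ and $R_1>R$. By the binomial theorem and (7), $(\Delta^kF_N)(b\,\cdot)$ is therefore admissible with constant $C(2k)!R^{-2k}$. Since $G_N^{(k)}=2^{-k}G_{\Delta^kF_N}$, the order zero case of Theorem 3.2 gives the bound in (13) for $\operatorname{Re}t>0$, $|t|<b^2/10$.

The rest of $\mathbb D_T$ is relatively compact in the right half-plane. There, Step 1 and Cauchy's estimate give $\|G_N^{(k)}\|\le C^{k+1}k!$, which implies (13). □

The following theorem is our main result on bounded domains.

**Theorem 5.3.** *Assume (A1) and (A2). Then $\sum a_kt^k$ is Borel summable to $G$ on $(0,\infty)$. For all $\sigma>0$, $0<r<1$ and $0<c<r^2/2$,*

$$\Big\|\mathbb E[u(\sigma f)^{\otimes d}]-\sum_{k=0}^K\omega^r_{K,k}(\sigma^2)\,a_k\Big\|\le C\exp\Big(-\frac{c\log^2K}{\sigma^2}\Big),\qquad K\ge1.$$

*The constant $C$ is independent of $K$, and depends on $f$ only through $\beta$ and $(\eta_J)$.*

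*Proof.* Borel summability follows from (13) and the Nevanlinna–Sokal theorem, as $T$ is arbitrary.

Fix $\pi r/2<R<R'<\pi/2$ and $\varepsilon>0$. The map $\Phi(s)=s/(1+\varepsilon s)$ sends the right half-plane onto $\mathbb D_{1/\varepsilon}$. We claim that

$$H(s)=(1+\varepsilon s)^{-1/2}\big[G(\Phi(s))-G(1/\varepsilon)\big]$$

satisfies (11) for some $M$.

Since $G$ is holomorphic at $1/\varepsilon=\Phi(\infty)$, for large $|s|$ the function $H$ is holomorphic and $O(|s|^{-3/2})$ on the unit disc around $s$. Cauchy's estimate proves the claim for these $s$. For bounded $s$, we use Lemma 4.3 together with (13) for $R'$. We choose $\varrho$ so small that $\Lambda=(1-\varepsilon\varrho)^{-2}<(R'/R)^2$, and (11) follows.

By Lemma 4.2, $H(s)=\mathbb E[B_\varepsilon(\sqrt s\,Y)]$ with $B_\varepsilon$ bounded on $|\operatorname{Im}\tau|<\pi r/2$. Define

$$B(\tau)=G(1/\varepsilon)+e^{\varepsilon\tau^2/2}B_\varepsilon(\tau).$$

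For $t=\Phi(s)$ and $s>0$ we have $e^{\varepsilon\tau^2/2}\varphi_t(\tau)=(1+\varepsilon s)^{1/2}\varphi_s(\tau)$. Hence

$$G(t)=\mathbb E[B(\sqrt t\,Y)],\qquad0<t<1/\varepsilon.$$

The Taylor series of $B$ is therefore $\sum a_k\tau^{2k}/\gamma_{2k}$, so $B$ does not depend on $\varepsilon$. Consequently $B$ represents $G$ for all $t>0$ and satisfies the growth condition of Lemma 4.1. That lemma gives the error bound. □

Taking $r$ close to one gives any $c<1/2$. We now show that no $c>1/2$ is possible, even for media with two layers.

**Theorem 5.4.** *Let $D=(0,1)$, $p=1$, $h=0$ and $d=1$. For $0<\theta<1$ let $f_\theta=Y(\mathbf 1_{(0,\theta)}-\mathbf 1_{(\theta,1)})$, with coefficients $a_k(\theta)$ given by (6). For every $\sigma>0$ there is a constant $C_\sigma$ such that, for all $K\ge2$ and all real $\omega_0,\dots,\omega_K$,*

$$\sup_{0<\theta<1}\Big\|\mathbb E[u(\sigma f_\theta)]-\sum_{k=0}^K\omega_ka_k(\theta)\Big\|\ge\exp\Big(-\frac{\log^2K}{2\sigma^2}-C_\sigma\log K\Big).$$

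All these fields have $\beta=1$ and $\eta_J=0$ for $J\ge1$. Theorem 5.3 therefore holds for them with a common constant.

*Proof.* The solution is a multiple of the hat function with peak $1$ at $\theta$, whose $L^2$ norm is $1/\sqrt3$. The multiple is $g_X(\theta)-\theta$, where

$$g_X(\theta)=\frac{\theta X}{1+\theta(X-1)},\qquad X=e^{-2\sigma Y}.$$

The $k$-th Taylor coefficient of $g_X(\theta)$ with respect to $\sigma Y$ is a polynomial in $\theta$ of degree at most $k+1$. The error thus equals $|\mathbb E[g_X(\theta)]-P(\theta)|/\sqrt3$, for a polynomial $P$ of degree at most $2K+1$.

Let $q=2K+4$ and $Q(\theta)=T_q(1-2\theta)$, where $T_q$ is the Chebyshev polynomial. Its zeros $\theta_i$ lie in $(0,1)$ and satisfy $|Q'(\theta_i)|\ge2q$. The functional

$$\mathcal L(g)=\sum_{i=1}^q\frac{g(\theta_i)}{Q'(\theta_i)}$$

has norm at most $1/2$ with respect to the maximum norm. It annihilates polynomials of degree at most $q-2$. By partial fractions, it maps $1/(s-\theta)$ to $1/Q(s)$.

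For $X\ne1$ and $s=1/(1-X)$,

$$g_X(\theta)=\frac X{X-1}+\frac X{(X-1)^2}\,\frac1{s-\theta},\qquad\text{so}\qquad\mathcal L(g_X)=\frac{X}{(X-1)^2\,T_q\big(\frac{X+1}{X-1}\big)}.$$

This is positive, because $q$ is even and the argument of $T_q$ has modulus larger than one. If $q^2+1\le X\le e(q^2+1)$, the Chebyshev factor is at most $T_q(\cosh(2/q))=\cosh2$. Therefore

$$\mathcal L(\mathbb E[g_X]-P)\ge\frac{\mathbb P\big(q^2+1\le X\le e(q^2+1)\big)}{e(q^2+1)\cosh2}\ge\exp\Big(-\frac{\log^2q}{2\sigma^2}-C_\sigma\log q\Big).$$

Since $\log q=\log K+O(1)$, the result follows. □

## 6 Application to the effective conductivity

Theorem 3.2 does not involve the number of variables, so we can also pass to infinite volume. Let $f$ be as in Lemma 2.1, let $\xi\in\mathbb R^n$ be a unit vector, and let $Q_L=(0,L)^n$. For real $y$ set

$$W_L(y)=\min_{v\in H^1_0(Q_L)}\frac1{|Q_L|}\int_{Q_L}e^y|\xi+\nabla v|^2.$$

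Gluing minimizers on subcubes and using stationarity shows that $\mathbb E[W_L(\sigma f)]$ is nonincreasing along $L=2^i$. The limit

$$\mathcal A(\sigma^2)=\lim_{i\to\infty}\mathbb E[W_{2^i}(\sigma f)]$$

is the usual variational definition, going back to [8], of the effective conductivity of $e^{\sigma f}$ in the direction $\xi$.

**Theorem 6.1.** *Let $n\ge1$ and let $f$ satisfy the assumptions of Lemma 2.1, as every Matérn field does. Put $b=1/(3\beta)$.*

1. *The function $\mathcal A$ is infinitely differentiable on $[0,\infty)$ and extends holomorphically to $b^2\mathcal S$. In particular, it is real analytic on $(0,\infty)$.*
2. *The weak-disorder coefficients $\alpha_k=\lim_iW_{2^i}^{(2k)}(0)[\mu_f^{2k}]/(2k)!$ exist, and $\sum\alpha_kt^k$ is Borel summable to $\mathcal A$ on $(0,b^2/5)$.*
3. *For every $\sigma>0$ there are $C,c>0$, depending only on $\sigma$ and $\beta$, such that*

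$$\Big|\mathcal A(\sigma^2)-\sum_{k=0}^Kb^{2k}\,\widetilde\omega_{K,k}(\sigma^2/b^2)\,\alpha_k\Big|\le Ce^{-c\log^2K},\qquad K\ge1.$$

*Proof.* Let $u(y)$ solve (3) on $Q_L$ with $p=\xi$ and $h=0$. Then

$$W_L(y)=\frac1{|Q_L|}\int_{Q_L}e^y(\xi+\nabla u(y))\cdot\xi.$$

This formula extends $W_L$ holomorphically to $\|\operatorname{Im}y\|_\infty<\pi/2$. For $\|\operatorname{Im}y\|_\infty\le\pi/3$, the estimate (5) and the Cauchy–Schwarz inequality give

$$|W_L(y)|\le\frac3{|Q_L|}\int_{Q_L}e^{|\operatorname{Re}y|}.$$

By (7), the function $z\mapsto W_L(b\sum_{j\le N}z_j\psi_j)$ is $3$-admissible for all $N$ and $L$. We apply Theorem 3.2 and then use Remark 3.3 twice, first as $N\to\infty$ and then as $L=2^i\to\infty$. It follows that $t\mapsto\mathcal A(b^2t)$ satisfies (8) with $M=3$. By (9), the limits $\alpha_k$ exist and the Taylor coefficients of this function are $b^{2k}\alpha_k$. Theorem 4.4 gives the remaining claims. □

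## 7 Conclusions

For fields satisfying (A1), the divergence of the perturbation series does not confine the moment equations to small noise. After a scalar reweighting, their output converges at every variance, faster than any power of the order. The convergence is uniform in the correlation length and, for the stationary fields of Lemma 2.1, extends to the effective conductivity. Under (A1) and (A2), the best possible constant in the exponent for field-independent weights is $1/(2\sigma^2)$.

Our estimates assume exact coefficients $a_k$. They hold uniformly under truncation of the series (1), but they do not control errors from Tensor Train rounding, and we have not bounded the cost of computing the $a_k$. The best exponent that is uniform in the correlation length also remains to be determined.
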